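# MULTIPLIERS FOR LINEAR 2-D CONTROL SYSTEMS WITH CONSTRAINTS: UNDECIDABILITY AND A REAL-FREQUENCY TEST

Claude

*Autonomous unpublished manuscript*

Linear optimal control problems are considered for stable discrete two-dimensional (2-D) systems with a prescribed initial function and mixed constraints. We ask for which systems the optimality conditions in terms of the adjoint system hold for all square-summable data. For scalar inequality constraints, this happens exactly when consistency can be checked in windows of a fixed size. The property is proved to be algorithmically undecidable, already for one nonnegative control and one state inequality. On the other hand, for arbitrary closed convex cones with nonempty interior, it survives all small perturbations of the impulse response if and only if the transfer matrix passes a test on the real segment $[0,1]$. A simple example is included.

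## 1. Introduction

State-space models with two independent variables go back to Roesser (1975) and Fornasini and Marchesini (1976). Their structural theory is presented in (Kaczorek, 1985), and their use for repetitive processes in (Rogers and Owens, 1992). For the linear-quadratic problem without constraints see (Bisiacco and Fornasini, 1990).

Dymkov (1997) studied problems on the whole quadrant with mixed cone constraints. He wrote them as linear programs in Hilbert space and expressed optimality through a square-summable solution of an adjoint system. Later work treated constrained repetitive processes on bounded domains (Dymkov et al., 2008). The Hilbert space derivation passes through the closedness of a sum of two cones. This is automatic in finite linear programming, but it may fail on the quadrant, and the example in Section 4 has an optimal control with no multiplier. The general theory offers closedness conditions (Anderson and Nash, 1987) and the sufficient regularity condition of Robinson (1976) and Zowe and Kurcyusz (1979). It does not say how to recognize, from the system matrices, when the optimality conditions are valid.

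We study this question for stable discrete systems with a prescribed initial function and cones with nonempty interior. A system is said to have *property (M)* if every optimal control has a multiplier, whatever the square-summable data. There are three results.

1. For scalar inequality constraints, (M) holds exactly when consistency of the constraints is a local matter (Theorem 1).
2. No algorithm decides (M), even for a single control $u\ge0$ and a single state inequality (Theorem 2). Thus no constraint qualification can be both exact and algorithmically verifiable. With only one scalar inequality in total, (M) is decidable (Corollary 1).
3. For general cones, the systems that keep (M) under all small perturbations of the impulse response are exactly those that pass a test at real arguments $r\in[0,1]$ (Theorem 3). For rational matrices and rational polyhedral cones this test is decidable.

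Several ingredients are known. The link between multipliers and the error bound of Hoffman (1952) rests on standard duality arguments (cf. Burke and Tseng, 1996). The role of positively independent constraints in that bound is described, for finite systems, by Peña et al. (2021). We use the least-element idea of Cottle and Veinott (1972) and the undecidability of the snake problem (Adleman et al., 2002; Kari, 2002). Packing many tiles into one translation-invariant object is a familiar theme in tiling theory (cf. Greenfeld and Tao, 2023). Tests at nonnegative real points occur in the controllability of convex processes (Aubin et al., 1986) and in the theory of positive polynomials (Einsiedler et al., 2003). The undecidability results in control that are closest to ours concern properties of trajectories, such as reachability and stability (Blondel and Tsitsiklis, 2000; Fijalkow et al., 2019). Here the undecidable statement is the validity of the optimality conditions for a convex problem.

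## 2. Problem Formulation for Discrete 2-D Systems

Let $E$, $V$, $Y$ be nonzero finite-dimensional real Hilbert spaces. The problem is to maximize

$$J(u)=\sum_{(t,s)\in\mathbb Z_+^2}\big[(p(t,s),x(t,s))+(q(t,s),u(t,s))\big] \tag{1}$$

over square-summable controls $u:\mathbb Z_+^2\to V$, where $x:\mathbb Z_+^2\to E$ solves

$$x(t+1,s)=Ax(t,s+1)+Dx(t,s)+Bu(t,s),\qquad x(0,s)=\varphi(s) \tag{2}$$

and

$$Qx(t,s)+Gu(t,s)-b(t,s)\in K_1,\qquad u(t,s)\in K_2,\qquad (t,s)\in\mathbb Z_+^2 \tag{3}$$

Throughout, $\|A\|+\|D\|<1$, and $K_1\subset Y$, $K_2\subset V$ are closed convex cones with nonempty interior. The constraints are called *scalar* if both cones are products of half-lines and lines. The operators and cones form the *system*. The square-summable functions $\varphi,b,p,q$ form the *data*.

The term with $q$ does not appear in (Dymkov, 1997). If $B$ is injective, as it will be in Theorem 2, then (2) expresses $u$ through $x$, and $q$ can be absorbed in $p$.

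### 2.1. Preliminaries and the Adjoint System

The adjoint system is

$$y(t,s)=A^*y(t+1,s-1)+D^*y(t+1,s)+Q^*v_1(t+1,s)+p(t+1,s),\qquad y(t,-1)=0 \tag{4}$$

It has a unique square-summable solution for each square-summable $v_1$. Let $u^0$ be an admissible control with trajectory $x^0$. A square-summable pair $v=(v_1,v_2)$ is a *multiplier* for $u^0$ if, at every point,

$$\begin{gathered}v_1\in K_1^*,\qquad v_2=-(B^*y+G^*v_1+q)\in K_2^*\\ (v_1,Qx^0+Gu^0-b)=0,\qquad (v_2,u^0)=0\end{gathered} \tag{5}$$

Here $K^*=\{v:(v,k)\ge0 \text{ for all } k\in K\}$. A control with a multiplier is optimal. Property (M) says that the converse holds for all data.

Define the transfer matrix and the impulse response by

$$W(z,w)=G+zQ\big(I-z(wA+D)\big)^{-1}B=\sum_{k,l\ge0}W_{kl}z^kw^l$$

For $\varphi=0$, the map $T:u\mapsto(Qx+Gu,\,u)$ and its adjoint have the form

$$(Tu)(t,s)=\sum_{k\le t}\sum_l T_{kl}\,u(t-k,s+l),\qquad (T^*v)(t,s)=\sum_k\sum_{l\le s}T_{kl}^*\,v(t+k,s-l) \tag{6}$$

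We have $T_{kl}=0$ for $l>k$, and

$$\|T_{kl}\|\le C\theta^{k+l}\quad\text{for some }\theta\in(0,1) \tag{7}$$

Hence $T^*$ preserves finiteness of supports. It also commutes with the isometry $\sigma$ that shifts a function by one step towards larger $s$.

Put $K=K_1\times K_2$. Let $\mathcal K$ and $\mathcal K^*$ be the cones of square-summable functions with values in $K$ and $K^*$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $l^2$, and $|\zeta|=|t|+|s|$ for $\zeta=(t,s)$. Up to a constant in the cost, (1)–(3) is the linear program

$$\langle c,u\rangle\to\max,\qquad Tu-f\in\mathcal K \tag{8}$$

and (4), (5) become

$$v\in\mathcal K^*,\qquad c+T^*v=0,\qquad \langle v,Tu^0-f\rangle=0 \tag{9}$$

The second component of $f$ is zero, but a translation of $u$ makes it arbitrary. So (M) means that (9) is solvable at every optimal solution of (8), for all $c,f\in l^2$.

### 2.2. Duality and Local Consistency

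Let $I$ index the individual constraints. An index $i$ consists of a point of $\mathbb Z_+^2$ and a factor $K^i$ of $K$. In general the factors are $K_1$ and $K_2$. In the scalar case they are the half-lines, and lines are omitted. For $S\subset I$, the *subsystem* $(S,f)$ is

$$(Tu-f)_i\in K^i,\qquad i\in S$$

It is *consistent* if it has a solution in $l^2$. Put $d_S(f)^2=\sum_{i\in S}\operatorname{dist}(-f_i,K^i)^2$ and consider the error bound

**(H)** There is $\kappa$ such that every consistent subsystem $(S,f)$ has a solution with $\|u\|\le\kappa\, d_S(f)$.

By weak compactness, a subsystem has a solution of norm at most $\varrho$ whenever all its finite parts do. It is therefore enough to verify (H) for finite $S$. Translating a subsystem towards larger $s$ translates its least-norm solution.

**Lemma 1.** *Properties (M) and (H) are equivalent.*

*Proof.* Assume (H), and let $u^0$ be optimal with value $\gamma$. If $Tu-f-h\in\mathcal K$, then (H) applied to $(I,f-Tu)$ gives an admissible control within $\kappa\|h\|$ of $u$. So the concave function

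$$\Phi(h)=\sup\{\langle c,u\rangle:\ Tu-f-h\in\mathcal K\}$$

satisfies $\Phi(0)=\gamma$ and $\Phi(h)\le\gamma+\kappa\|c\|\|h\|$. By separation, there is $v$ with $\Phi(h)\le\gamma-\langle v,h\rangle$ for all $h$. Hence

$$\langle c,u\rangle+\langle v,Tu-f-k\rangle\le\gamma\quad\text{for all }u\in l^2,\ k\in\mathcal K$$

This gives $c+T^*v=0$ and $v\in\mathcal K^*$. Taking $u=u^0$ and $k=0$ completes (9).

Now suppose that (H) fails. There are finite consistent subsystems $(S_n,f_n)$, $n\ge1$, with $d_{S_n}(f_n)=1$, whose least-norm solutions satisfy $\|u_n\|\ge2^n$. Each $u_n$ lies in the space $L_n=\{T^*v:\operatorname{supp}v\subset S_n\}$. After translations in $s$, the sets $S_n$ are disjoint and the spaces $L_n$ have disjoint supports.

Let $h_n$ be the restriction of $Tu_n-f_n$ to $S_n$. Put $f=-\lambda_nh_n$ on $S_n$, with $\lambda_n>0$. At all other indices choose $-f_i\in\operatorname{int}K^i$. These choices can be made so that $f\in l^2$. Set

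$$c=-\sum_n u_n/\|u_n\|^2$$

The zero control is admissible. If $u$ is admissible, then $u_n+u/\lambda_n$ solves $(S_n,f_n)$, so $\langle u_n,u\rangle\ge0$ by the minimality of $u_n$. Hence the zero control is optimal.

Suppose that it has a multiplier $v$, and let $v^n$ be the restriction of $v$ to $S_n$. By complementarity, $v$ vanishes outside $\bigcup S_n$, and $\langle v^n,h_n\rangle=0$. Since the spaces $L_n$ are orthogonal, $T^*v^n=u_n/\|u_n\|^2$. Therefore

$$1=\langle v^n,Tu_n\rangle=\langle v^n,f_n\rangle\le\|v^n\|\,d_{S_n}(f_n)=\|v^n\|$$

for every $n$. This contradicts $v\in l^2$. ■

A finite set $S\subset I$ is called *free* if it supports no nonzero $v\in\mathcal K^*$ with $T^*v=0$.

**Lemma 2.** *If $S$ is free, then $(S,f)$ is consistent for every $f$. If, in addition, (H) holds, then*

$$\|v\|\le\kappa\|T^*v\|\quad\text{for all }v\in\mathcal K^*\text{ supported in }S \tag{10}$$

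*Proof.* By separation, the subspace $\{(Tu)|_S\}$ meets the interior of $\prod_{i\in S}K^i$. This gives the first claim. For the second, solve $(S,v)$ with $\|u\|\le\kappa\|v\|$. Then $\|v\|^2\le\langle v,Tu\rangle\le\kappa\|T^*v\|\|v\|$. ■

By a *window* of size $N$ we mean an $N\times N$ square of points of $\mathbb Z_+^2$.

**Theorem 1.** *Let the constraints be scalar. The system has property (M) if and only if there is $N$ with the following property:*

**(L)** *For every $f\in l^2$, if the inequalities of $Tu\ge f$ located in each window of size $N$ are consistent, then $Tu\ge f$ has a solution in $l^2$.*

*Proof.* Call a minimal non-free set a *circuit*. It supports a positive vector $v$ with $T^*v=0$, unique up to a factor. By the Farkas lemma, a finite subsystem is consistent exactly when $\langle v,f\rangle\le0$ for the vectors of all circuits that it contains.

Assume (H), and let $v$ be the vector of a circuit $Z$. Estimate (10) applies to the restriction of $v$ to any proper subset of $Z$. Deleting one index $i$ gives

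$$\|v\|^2\le(1+\kappa^2\|T\|^2)\,v_i^2$$

Summing over $i$, we get $|Z|\le1+\kappa^2\|T\|^2$.

Suppose that $Z$ splits into two nonempty parts at distance at least $R$, and write $v=v'+v''$ accordingly. Since $T^*v'=-T^*v''$,

$$\|v'\|\|v''\|\le\kappa^2|\langle TT^*v',v''\rangle|\le\kappa^2\varepsilon(R)\|v'\|\|v''\|$$

where $\varepsilon(R)\to0$ as $R\to\infty$, by (7). So $R$ is bounded. Together with the bound on $|Z|$, this shows that every circuit lies in a window of some fixed size $N$. If all these windows are consistent, so are all finite subsystems. By (H) they have solutions of norm at most $\kappa\|f\|$, and (L) follows.

Conversely, assume (L). Consider the space of vectors $v$ with $T^*v=0$ that are supported in the window with corner $(t,s)$, as a subspace of a fixed finite-dimensional space. By (6), it does not depend on $s$ and it decreases as $t$ grows. So only finitely many such subspaces occur. Consequently there is $M$ with $v_j\le Mv_i$ for all indices $i,j$ of any circuit that lies in a window.

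Suppose that (H) fails. Take finite consistent subsystems $(S_n,f_n)$ with $\|f_n^+\|=2^{-n}$, all of whose solutions have norm at least $2^n$. Translate them to be more than $2N$ apart. Put $f=f_n$ on $S_n$ and $f=-\infty$ elsewhere, and define

$$m_i=\sum_{\operatorname{dist}(i,j)\le2N}f_j^+,\qquad \tilde f_i=\max(f_i,-Mm_i)$$

Then $\tilde f\in l^2$. Let $v$ be the vector of a circuit in a window. If $\tilde f_i=-Mm_i$ at one of its indices, then

$$\langle v,\tilde f\rangle\le\sum_jv_jf_j^+-Mv_im_i\le0$$

Otherwise the circuit lies in a single $S_n$ and $\tilde f=f_n$ on it, so again $\langle v,\tilde f\rangle\le0$. Thus all windows are consistent for $\tilde f$. By (L), a single $u\in l^2$ solves all the subsystems $(S_n,f_n)$, which is impossible. Lemma 1 completes the proof. ■

## 3. The Main Results

### 3.1. Undecidability for a Single Control

Let $\Lambda\subset\mathbb Z^2\setminus\{0\}$ be finite and nonempty, and let weights $c_\alpha\ge1$, $\alpha\in\Lambda$, be given. For a scalar control, extended by zero outside $\mathbb Z_+^2$, write

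$$(\mathcal Nu)(\zeta)=\sum_{\alpha\in\Lambda}c_\alpha u(\zeta+\alpha)$$

Put $\ell=\max_{\alpha\in\Lambda}|\alpha|$ and $\alpha_0=(-3\ell-1,\ell)$. We construct a system with $G=0$ and $K_1=K_2=\mathbb R_+$ such that, for $\varphi=0$,

$$Qx(\zeta)=(u-\mathcal Nu)(\zeta+\alpha_0) \tag{11}$$

Take state components $x_{kl}$, $0\le l<k\le4\ell+1$, with

$$x_{10}(t+1,s)=u(t,s),\qquad x_{k+1,l}(t+1,s)=\tfrac14x_{kl}(t,s)\quad(l<k)$$

$$x_{k+1,k}(t+1,s)=\tfrac14x_{k,k-1}(t,s+1)$$

Then $\|A\|=\|D\|=1/4$, $B$ is injective, and $x_{kl}(t,s)=4^{1-k}u(t-k,s+l)$. For $\alpha\in\Lambda\cup\{0\}$, the vector $\alpha_0+\alpha$ has the form $(-k,l)$ with $0\le l<k\le4\ell+1$. So a suitable row $Q$ gives (11). We call this the *stencil system* of $\Lambda$. With $P=\mathbb Z_+^2+\alpha_0$, its constraints $Tu\ge f$ can be written as

$$u\ge g\quad\text{on }\mathbb Z_+^2 \tag{12}$$

$$u\ge\mathcal Nu+h\quad\text{on }P \tag{13}$$

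Consider the directed graph on $\mathbb Z^2$ with arcs $\zeta\to\zeta+\alpha$, $\alpha\in\Lambda$. A directed path with distinct vertices is *cycle-free* if its vertex set spans no directed cycle, cycles of length two included.

**Lemma 3.** *The stencil system has property (M) if and only if the lengths of cycle-free paths are bounded.*

*Proof.* Let $\zeta_1\to\dots\to\zeta_m$ be cycle-free, translated into $P\cap\mathbb Z_+^2$. All arcs between its vertices go forward. Consider the subsystem

$$u\ge0,\qquad u(\zeta_m)\ge1,\qquad u(\zeta_k)\ge(\mathcal Nu)(\zeta_k)\quad(k<m)$$

for which $d_S(f)=1$. It is consistent: put $u=0$ off the path and define $u$ on the path by backward recursion. Every solution satisfies $u(\zeta_1)\ge\dots\ge u(\zeta_m)\ge1$, so $\|u\|\ge\sqrt m$. If $m$ is unbounded, (H) fails.

Now suppose that cycle-free paths have at most $m$ vertices. We verify (L). Extend $g$ by zero, and define $u_0=g$ and

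$$u_{k+1}=\max(g,\ \mathcal Nu_k+h)\ \text{ on }P\cap\mathbb Z_+^2,\qquad u_{k+1}=g\ \text{ elsewhere}$$

Clearly $u_m\in l^2$. We show that $u_m$ is admissible whenever all sufficiently large windows are consistent.

Fix $\zeta$. Let $\Omega$ and $\Omega'$ be the balls about $\zeta$ of radii $(m+1)\ell$ and $(m+2)\ell$. Take the inequalities (13) on $\Omega\cap P$ and (12) on $\Omega'\cap\mathbb Z_+^2$. They lie in a window whose size depends only on $m$ and $\ell$, so they are consistent. Choose a solution $u$ that minimizes $\sum_{\Omega'}u$, and put

$$Z=\{\zeta'\in\Omega':u(\zeta')>g(\zeta')\}$$

Lowering $u$ at one point cannot violate (13) at another point. By minimality, therefore, $Z\subset\Omega\cap P\cap\mathbb Z_+^2$, and (13) is an equality on $Z$. Moreover, $Z$ spans no directed cycle. Otherwise we could lower $u$ by the same small amount at all vertices of the cycle, and (13) would be preserved because $c_\alpha\ge1$. Hence every directed path in $Z$ has at most $m$ vertices.

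Two inductions on $k$ now compare $u$ with $u_k$. First, the inequalities satisfied by $u$ give $u\ge u_k$ on the ball of radius $(m+2-k)\ell$, for $k\le m$.

Second, let $\zeta'\in\Omega'$, and suppose that every path in $Z$ starting at $\zeta'$ has at most $k$ vertices. Then $u(\zeta')\le u_k(\zeta')$. Indeed, outside $Z$ we have $u=g\le u_k$. For $\zeta'\in Z$, the induction hypothesis for $k-1$ applies to all successors of $\zeta'$, since $Z$ has no cycle. Thus

$$u(\zeta')=(\mathcal Nu+h)(\zeta')\le(\mathcal Nu_{k-1}+h)(\zeta')\le u_k(\zeta')$$

It follows that $u=u_m$ within distance $2\ell$ of $\zeta$. So $u_m$ satisfies the constraints at $\zeta$. Since $\zeta$ was arbitrary, (L) holds, and Theorem 1 applies. ■

A Wang tile is a unit square with coloured sides. Given a finite set of tiles, a *snake* is a sequence of copies of them, placed at distinct points of $\mathbb Z^2$, such that consecutive tiles are adjacent and agree in colour on their common side. We use the following result: *no algorithm decides whether a finite tile set admits snakes of every length* (Adleman et al., 2002; for this formulation see Aubrun and Bitar, 2023, Theorem 1 and Proposition 1).

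**Lemma 4.** *From a nonempty finite tile set one can compute a set $\Lambda$ that has arbitrarily long cycle-free paths if and only if the tiles admit snakes of every length.*

*Proof.* A *label* is a triple consisting of a tile, one of the four unit vectors of $\mathbb Z^2$, and a level in $\mathbb Z/3\mathbb Z$. Denote the unit vector of a label $a$ by $\delta(a)$. A pair of labels $(a,b)$ is *allowed* if the level of $b$ exceeds that of $a$ by one and the tile of $b$ matches the tile of $a$ when placed next to it in the direction $\delta(a)$.

Let there be $n$ labels. Assign to them the vectors $e_a=(10^j,0)$, $j=0,\dots,n-1$, and put $M=10^n$. For $\zeta\in\mathbb Z^2$ and integers $k_a$ with $\sum|k_a|\le9$,

$$M\zeta+\sum_ak_ae_a=0\quad\text{implies}\quad\zeta=0\text{ and all }k_a=0 \tag{14}$$

Let $\Delta$ be the set of all vectors $M\zeta+e_b-e_a$, with $a=b$ permitted. A *step* is a vector

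$$M\delta(a)+e_b-e_a,\qquad (a,b)\text{ allowed}$$

Let $F$ consist of

- the vectors $e_b-e_a$ with $a\ne b$;
- all sums of two or three steps that do not belong to $\Delta$, and their negatives.

Then $F=-F$. Define $\Lambda$ as the union of $F$ and the set of steps. It is finite and computable, and it does not contain $0$.

Suppose that a snake occupies the points $\zeta_1,\dots,\zeta_{m+1}$. For $k\le m$, let the label $a_k$ consist of the $k$-th tile, the vector $\zeta_{k+1}-\zeta_k$ and the level $k$. The points

$$X_k=M\zeta_k+e_{a_k},\qquad 1\le k\le m$$

form a directed path. The difference of two of them lies in $\Delta$ and has a nonzero $\zeta$-part, so by (14) it is not in $F$. If $X_j-X_k$ is a step, then (14) gives $\zeta_j=\zeta_k+\delta(a_k)=\zeta_{k+1}$, so $j=k+1$. Thus the path is cycle-free.

Conversely, let $X_0\to\dots\to X_m$ be cycle-free. No two of its vertices differ by an element of $F$, since they would span a cycle of length two. So each $X_k-X_{k-1}$ is a step, given by an allowed pair $(a_k,b_k)$, and every sum of two or three consecutive steps lies in $\Delta$.

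By (14), a cancellation must occur in $e_{b_k}-e_{a_k}+e_{b_{k+1}}-e_{a_{k+1}}$. Hence either $b_k=a_{k+1}$ or $a_k=b_{k+1}$. Call the junction of these two steps *forward* in the first case and *backward* in the second.

Consecutive junctions have the same type. Indeed, suppose that a forward junction is followed by a backward one, so that $b_k=a_{k+1}=b_{k+2}$. Let $l$ be the level of this label. The label part of the sum of the three steps is

$$e_{b_{k+1}}+e_{b_{k+2}}-e_{a_k}-e_{a_{k+2}}$$

The positive terms have levels $l+1$ and $l$, and the negative terms have level $l-1$. Nothing cancels, so the sum is not in $\Delta$, a contradiction. In the opposite order, $a_k=b_{k+1}=a_{k+2}$ has some level $l$, and the label part is

$$e_{b_k}+e_{b_{k+2}}-e_{a_{k+1}}-e_{a_{k+2}}$$

The positive terms have level $l+1$, and the negative terms have levels $l-1$ and $l$. This is again a contradiction.

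If all junctions are backward, replace the path by $-X_m\to\dots\to-X_0$. It has the same differences of vertices, and the same steps in reverse order. We may thus assume that all junctions are forward. Put $b_0=a_1$. Up to a common translation,

$$X_k=M\zeta_k+e_{b_k},\qquad \zeta_{k+1}=\zeta_k+\delta(b_k)$$

and every pair $(b_k,b_{k+1})$ is allowed. If $\zeta_j=\zeta_k$ for $j\ne k$, then $X_j-X_k\in F\cup\{0\}$, which is impossible. So the tiles of $b_0,\dots,b_m$ form a snake. ■

**Theorem 2.** *There is no algorithm that decides whether a system (2), (3) with rational matrices has property (M). This remains true for a scalar control and the two scalar constraints*

$$Qx(t,s)\ge b(t,s),\qquad u(t,s)\ge0$$

*even if $\|A\|=\|D\|=1/4$, $B$ is injective, and the impulse response is finite with all entries in $\{0,1,-1\}$.*

*Proof.* Given a tile set, construct $\Lambda$ by Lemma 4 and take its stencil system with all $c_\alpha=1$. By Lemma 3, this system has property (M) exactly when the tiles do not admit snakes of every length. ■

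**Remark 1.** By Lemma 3, the answer is the same for all weights $c_\alpha\ge1$. The undecidability therefore does not depend on an exact numerical coincidence between the gains.

### 3.2. The Real-Frequency Test

We return to general cones. Write $W(r)=W(r,1)$ and $T(r)=\sum_{k,l}r^kT_{kl}$, so that $T(r)\mu=(W(r)\mu,\mu)$. The system *passes the test at* $r$ if

$$W(r)\mu\in\operatorname{int}K_1\quad\text{for some }\mu\in K_2 \tag{15}$$

Equivalently, $T(r)\mu\in\operatorname{int}K$ for some $\mu$. Two estimates will be used.

First, suppose that the test fails at $r\in[0,1]$. By separation there is a unit vector $v_0\in K^*$ with $T(r)^*v_0=0$. For $\lambda<1$ close to $1$, put

$$v_\lambda(t,s)=(\lambda r)^t\lambda^sv_0\qquad(0^0=1)$$

By (6),

$$(T^*v_\lambda)(t,s)=(\lambda r)^t\lambda^s\sum_k\sum_{l\le s}(\lambda r)^k\lambda^{-l}T_{kl}^*v_0$$

By (7), the double sum is bounded and tends to zero when $\lambda\to1$ and $s\to\infty$. Any bounded range of $s$ carries a vanishing share of $\|v_\lambda\|^2$. Hence

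$$\|T^*v_\lambda\|=o(\|v_\lambda\|)\quad\text{as }\lambda\to1 \tag{16}$$

Second, formula (6) defines $T\bar u$ for any bounded function $\bar u$. Let $\beta>0$ satisfy $\beta(\zeta')\le e^{\varepsilon|\zeta-\zeta'|}\beta(\zeta)$ for all $\zeta,\zeta'$. If $\varepsilon>0$ is small enough, depending only on $T$ and $\sup|\bar u|$, then pointwise

$$|T(\beta\bar u)-\beta\,T\bar u|\le\beta\,\sup|\bar u|\sum_{k,l}\|T_{kl}\|\big(e^{\varepsilon(k+l)}-1\big)\le\beta \tag{17}$$

**Lemma 5.** *Let $T$ be any operator of the form (6) that satisfies (7). The constraint $Tu-f\in\mathcal K$ is consistent for every $f\in l^2$ if and only if, for each $r\in[0,1]$, there is $\mu$ with $T(r)\mu\in\operatorname{int}K$. In that case (H) holds.*

*Proof.* Suppose that every $f$ admits a solution $u_f$. Then $\langle v,f\rangle\le\|T^*v\|\|u_f\|$ for $v\in\mathcal K^*$. By the uniform boundedness principle, the set $\{v\in\mathcal K^*:\|T^*v\|\le1\}$ is bounded. In view of (16), the test cannot fail at any $r\in[0,1]$.

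Conversely, let the test be passed on $[0,1]$. A partition of unity gives a continuous function $\mu(r)$ with $T(r)\mu(r)\in\operatorname{int}K$. For a large integer $n$, put

$$r_t=\min(1,t^+/n),\qquad\gamma(0)=1,\qquad\gamma(t)=\gamma(t-1)/r_t\quad(t\ge1)$$

The sequence $\gamma$ is bounded and $\gamma\ge1$. Set $\bar u(t,s)=\gamma(t)\mu(r_t)$. Then

$$\frac{(T\bar u)(t,s)}{\gamma(t)}=\sum_{k,l}r_tr_{t-1}\cdots r_{t-k+1}\,T_{kl}\,\mu(r_{t-k})$$

where the product is $1$ for $k=0$ and vanishes for $k>t$. Since $|r_{t-j}-r_t|\le j/n$, the right-hand side differs from $T(r_t)\mu(r_t)$ by a quantity that tends to zero as $n\to\infty$, uniformly in $t$. Fix a large $n$ and rescale $\bar u$. We obtain a bounded $\bar u$ such that the ball of radius $2$ about each value of $T\bar u$ lies in $K$.

Now let $S$ and $f$ be arbitrary. Choose $\eta$ supported in $S$ with $\|\eta\|=d_S(f)$ and $-f_i-\eta_i\in K^i$ on $S$. If $\eta=0$, then $u=0$ solves $(S,f)$. Otherwise put

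$$\beta(\zeta)=\sum_{\zeta'}e^{-\varepsilon|\zeta-\zeta'|}|\eta(\zeta')|,\qquad u=\beta\bar u$$

By (17), $|Tu+\eta-\beta T\bar u|\le2\beta$. So $Tu+\eta\in\mathcal K$, and $u$ solves $(S,f)$. Young's inequality gives $\|u\|\le C\,d_S(f)$ with $C$ independent of $S$ and $f$. ■

We measure the distance between two systems with the same cones by $\sum_{k,l}\|W'_{kl}-W_{kl}\|$. Their state spaces may differ.

**Theorem 3.** *For closed convex cones $K_1$, $K_2$ with nonempty interior, the following are equivalent:*

(i) *for every $r\in[0,1]$ there is $\mu\in K_2$ such that*

$$\Big[G+rQ\big(I-r(A+D)\big)^{-1}B\Big]\mu\in\operatorname{int}K_1$$

(ii) *an admissible control exists for all data;*

(iii) *the system and all sufficiently close systems have property (M).*

*Moreover, a system that passes the test at $r=1$ and fails it at some $r\in(0,1)$ does not have property (M).*

*Proof.* Lemma 5 gives the equivalence of (i) and (ii). By compactness of $[0,1]$, condition (i) persists under small perturbations. So (i) implies (iii), by Lemmas 1 and 5.

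Next we prove the last assertion. Suppose that the test is passed at $1$ and failed at $r\in(0,1)$, and that (H) holds. There are a constant function $\bar u$ and an integer $t_0$ such that the ball of radius $2$ about $(T\bar u)(t,s)$ lies in $K$ for $t\ge t_0$. Fix $\varepsilon$ as in (17). For $n\ge t_0$ and $e^{-\varepsilon}\le\lambda<1$, put

$$\beta(t,s)=e^{-\varepsilon|t-n|}\lambda^s,\qquad u=\beta\bar u,\qquad\omega^2=\sum_s\lambda^{2s}$$

The constants $C$ below do not depend on $n$ or $\lambda$. For $t\ge t_0$, the ball of radius $\beta(t,s)$ about $(Tu)(t,s)$ lies in $K$. For $t<t_0$, we have $|(Tu)(t,s)|\le Ce^{-\varepsilon n}\lambda^s$. Applying (H) to $(I,-Tu)$, we find $u'$ with

$$Tu'\in\mathcal K,\qquad\|u'-u\|\le Ce^{-\varepsilon n}\omega$$

Take $v_0$ and $v_\lambda$ as in (16). Since $(v_0,(Tu)(n,s))\ge\lambda^s$, we can fix $n$ so large that

$$\sum_s\lambda^s\big(v_0,(Tu')(n,s)\big)\ge(1-Ce^{-\varepsilon n})\,\omega^2\ge\omega^2/2$$

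All terms of $\langle v_\lambda,Tu'\rangle$ are nonnegative, so

$$\langle T^*v_\lambda,u'\rangle\ge(\lambda r)^n\omega^2/2$$

But $\|u'\|\le C\omega$, and $\|v_\lambda\|\le C\omega$ because $r<1$. By (16), the left-hand side is $o(\omega^2)$ as $\lambda\to1$. This contradiction proves the last assertion.

It remains to find, when (i) fails, arbitrarily close systems without (M). There are two cases.

*Case 1: the test is passed at $1$.* If it fails in $(0,1)$, the system itself lacks (M). Otherwise it fails at $0$. Replace $G$ by $G+W(0)-W(r)$ with a small $r>0$. The new system fails the test at $r$ and still passes it at $1$, so it lacks (M).

*Case 2: the test fails at $1$.* Choose $e_1\in\operatorname{int}K_1$, a nonzero $e_2\in\operatorname{int}K_2$, and a linear map $R$ with $Re_2=e_1$. For a small $\delta>0$, put

$$W'(z,w)=W(z,w)+\delta z^n(z-1)R$$

This is realized in the form (2), (3) by appending a shift register with a small internal gain, which preserves $\|A\|+\|D\|<1$. Its distance from the given system is $2\delta\|R\|$, and it still fails the test at $1$.

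Fix $\rho>1$ with $\rho\theta<1$, and take $n$ so large that $W'(\rho)e_2\in\operatorname{int}K_1$. For $u(t,s)=\rho^{-t}e_2$,

$$\rho^t(T'u)(t,s)\to T'(\rho)e_2\in\operatorname{int}K\quad\text{as }t\to\infty$$

The left-hand side does not depend on $s$. So $(T'u)(t,s)\in\operatorname{int}K$ for all $t$ from some $t_0$ on. Pairing with $u$ shows that every finite set of indices in $\{t\ge t_0\}$ is free for $T'$.

If the new system had (M), then (10) would hold for $T'$ and, by continuity, for all $v\in\mathcal K^*$ supported in $\{t\ge t_0\}$. Take $v_\lambda$ for $r=1$ and replace it by zero for $t<t_0$. The removed part has norm $o(\|v_\lambda\|)$, so (16), applied to $T'$, contradicts (10). ■

**Remark 2.** For rational matrices and rational polyhedral cones, (i) is a first-order statement about real numbers. It is therefore decidable by quantifier elimination. Thus the set of systems with property (M) is undecidable, whereas its interior is decidable.

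The next result shows that the number of inequalities in Theorem 2 cannot be reduced.

**Corollary 1.** *Let $K_1=\mathbb R_+$ and $K_2=V$. If $W=0$, then (M) holds. Otherwise write $W(z,w)=z^k\widetilde W(z,w)$ with $\widetilde W(0,\cdot)\not\equiv0$. Then (M) holds if and only if $\widetilde W(r,1)\ne0$ for all $r\in[0,1]$. For rational matrices this is decidable.*

*Proof.* Constraints with identically zero left-hand side do not affect (H). This settles the case $W=0$. Otherwise we may discard the constraints with $t<k$. The rest form an operator (6) with the kernel of $\widetilde W$, which satisfies (7).

Every finite set of these constraints is free. Indeed, let $v\ne0$ have finite support, and let $t$ be the largest time in that support. The values of $T^*v$ at time $t$ are the convolution of $v(t,\cdot)$ with the nonzero polynomial $\widetilde W(0,\cdot)^*$, so they do not all vanish.

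By Lemma 2 and weak compactness, (H) now implies consistency for every $f$. By Lemma 5, (H) is therefore equivalent to the test for $\widetilde W$ on $[0,1]$, which says that $\widetilde W(r,1)\ne0$. Lemma 1 completes the proof. ■

## 4. A Simple Example and Concluding Remarks

Consider the scalar system used as an illustration in (Dymkov, 1997):

$$x(t+1,s)=\tfrac18\big(x(t,s)+u(t,s)\big) \tag{18}$$

With the constraints $x+u\ge b$ and $u\ge0$, we have $W(r)=8/(8-r)>0$. By Theorem 3, the optimality conditions hold for all data, and they continue to hold for all nearby systems.

Now reverse the mixed inequality. Take $\varphi=0$ and the problem

$$\sum_s8^{1-s}x(1,s)\to\max,\qquad x(t,s)+u(t,s)\le|t-s|\,4^{-t-s},\qquad u(t,s)\ge0$$

From (18),

$$x(t,s)+u(t,s)=\sum_{k\le t}8^{-k}u(t-k,s)$$

The constraint at $t=s$ forces $u(0,s)=0$. The cost equals $\sum_s8^{-s}u(0,s)$, so it vanishes on all admissible controls, and $u^0=0$ is optimal. By complementarity, $v_1$ must vanish off the diagonal. The condition $v_2(0,s)\ge0$ then reads $8^{-s}v_1(s,s)\ge8^{-s}$. Hence $v_1(s,s)\ge1$ for all $s$, and there is no square-summable multiplier.

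Failure of the test does not by itself exclude (M). Every stencil system fails the test at $r=1$, since $W(1)=1-\sum c_\alpha\le0$. By Lemma 3, the one with $\Lambda=\{(1,0),(-1,0)\}$ has property (M), and the one with $\Lambda=\{(1,0)\}$ does not. Theorem 2 shows that no algorithm separates the two kinds of stencil systems.

The initial function has been prescribed throughout. In (Dymkov, 1997) it may also be a control restricted to a cone. Theorem 2 applies to that wider problem, since the cone may be $\{0\}$. Theorems 1 and 3 have not been proved here for a controlled initial function, for cones with empty interior, or for continuous-discrete systems. The proof of Theorem 2 uses both independent variables, and we do not know whether (M) is decidable when $A=0$.
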